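# A Sharp Speed Limit for Robust Linear Control of MTDC Transmission Systems under Delayed Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** Communication allows the terminals of a multi-terminal high-voltage direct current (MTDC) system to restore their average voltage and share the load optimally in steady state. This paper shows that, under communication delays, the two objectives still conflict in the transient. We consider a resistive grid with unmeasured loads, and any linear time-invariant voltage-feedback controller whose resonance peak stays at most $M$ when all line resistances are reduced by an arbitrary common factor. For every such controller we bound the current-sharing time from below in terms of the integrated voltage error. A leaderless controller attains the order of this bound on chains and lattices of identical terminals. On a chain of $n$ terminals with a prescribed integrated voltage error, the optimal sharing time is $\Theta(n^{1+3/\gamma})$, where $\gamma=2-\frac2\pi\arcsin\frac1M$.

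## I. Introduction

When the load on an MTDC system changes, its converters must return the voltages to their nominal level and divide the new load at least cost. Decentralized droop control cannot do both. A high gain holds the voltage but leaves the load to the nearest terminals, while a low gain spreads the load but lets the voltage deviate [2].

Distributed control removes this conflict in steady state. Andreasson, Dimarogonas, Sandberg and Johansson [1] proposed a leaderless controller for both objectives, and observed in simulations that delays can destabilize it. Related controllers for DC microgrids appear in [3]–[6], some with stability guarantees for all line resistances [4], [5]. These works analyze particular controllers. They leave open how fast any controller can be when its messages are delayed and the resistances are unknown.

Performance in large networks has mainly been studied within fixed controller structures. The $\mathcal H_2$ performance of three MTDC controllers is compared in [7], and limits on coherence under spatially invariant dynamic feedback are derived in [8]. Closest in spirit to this paper is [9], which proves string instability for broad classes of linear vehicle formation controllers.

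In this paper we derive a speed limit that places no restriction on the order, symmetry or passivity of the controller. The controller must be linear and time-invariant, must measure only voltages, and must keep its resonance peak at most $M$ as the resistances are scaled down. Let $T$ be the sharing time, $\Lambda$ the integrated error of the average voltage, $D$ a delay across the network, and $\ell$ a conductance of the grid at that distance. Then
$$
T+D\ \gtrsim\ D\Big(\frac{D}{\Lambda\ell}\Big)^{1/\gamma},\qquad \gamma=2-\frac2\pi\arcsin\frac1M. \tag{1}
$$
We also construct a controller that attains the exponent for every $M\ge1$. On a chain of identical terminals with $\Lambda$ fixed, the optimal $T$ grows like $n^4$ for $M=1$, and the exponent decreases to $5/2$ as $M\to\infty$. The controller of [1], with identical terminals and bounded consensus gains, needs at least order $n^6$.

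The number $\gamma$ is the slope of Bode's ideal scalar loop [10]. Conformal maps are a classical tool for gain margins [11], and have been used to bound the speed of optimization algorithms [12]. Our proof combines a dimension-free version of Bode's slope bound for non-normal matrix loops with a trace identity that expresses the delay constraint in closed-loop terms.

Section II fixes the notation and Section III states the problem. The lower bound is proved in Section IV, and the controller is given in Section V. Section VI treats chains and lattices, and Section VII concludes.

## II. Notation

Let $\mathbb C^+$ be the open right half plane and $\mathbf 1$ the vector of ones. Vectors in $\mathcal B=\{x\in\mathbb C^n:\mathbf 1^Tx=0\}$ are called *balanced*. Given weights $p_i>0$ with $\mathbf 1^Tp=1$, currents are measured in the inner-product norm
$$\|x\|^2=n^{-2}\sum_i|x_i|^2/p_i,$$
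which is the root mean square for equal weights. Then $\|p\|=1/n$, $p$ is orthogonal to $\mathcal B$, and $|\mathbf 1^Tx|\le n\|x\|$. The corresponding operator and nuclear norms are $\|\cdot\|$ and $\|\cdot\|_*$.

For a scalar transfer function, $\|\cdot\|_1$ is the $L^1$ norm of its impulse response, including impulses. This norm is submultiplicative and bounds the modulus on the closure of $\mathbb C^+$. The letter $c$ denotes positive absolute constants, which may change from line to line.

## III. Model and problem setup

We use the model of [1], in which $n\ge2$ terminals are joined by a connected grid of resistive lines:
$$
C\dot V=-LV+d+u. \tag{2}
$$
Here $V$ is the deviation from the nominal voltages, $C=\operatorname{diag}(C_i)>0$ contains the capacitances, and $L$ is the Laplacian of the line conductances. The injection $d$ is unmeasured and $u$ is controlled. The currents fed into the lines are $J=LV$. For constant $d$, there are two objectives.

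**Objective 1.** The average voltage is restored: $p^TV(t)\to0$.

**Objective 2.** The cost $\frac12\sum_if_iu_i^2$, with $f_i>0$, is minimized asymptotically. That is, $u(t)\to-k\mathbf 1^Td$ and $J(t)\to J^*=d-k\mathbf 1^Td$, where $k_i=f_i^{-1}/\sum_jf_j^{-1}$.

The *integrated voltage error* $\Lambda$ and the *sharing time* $T$ are the smallest constants such that, for every step $d$ applied at rest,
$$
\int_0^\infty|p^TV|\,dt\le\Lambda\|d\|,\qquad \int_0^\infty\|J-J^*\|\,dt\le T\|d\|. \tag{3}
$$

A message from terminal $j$ needs time $\tau_{ij}$ to reach terminal $i$, where $\tau_{ii}=0$ and $0<\tau_{ij}<\infty$ otherwise. A *controller* is a real causal linear time-invariant law $u=-Y(s)V$ that respects these delays: each $e^{s\tau_{ij}}Y_{ij}(s)$ is holomorphic and bounded in some right half plane.

The terminals do not know the resistances. If all resistances are multiplied by $q$, the transfer matrices from $d$ to $V$ and $J$ become
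$$Z_q=(sC+Y+L/q)^{-1},\qquad H_q=LZ_q/q.$$

**Definition 1.** Let $1\le M\le M'<\infty$. A controller is *$(M,M')$-robust* if, for every $q\in(0,1]$, $H_q$ extends holomorphically to $\mathbb C^+$ and satisfies there
$$\|H_q(s)|_{\mathcal B}\|\le M,\qquad \|H_q(s)\|\le M'.$$

Throughout, $\delta=\arcsin(1/M)$ and $\gamma=2-2\delta/\pi\in[1,2)$.

**Remark 1.** The constants $M$ and $M'$ bound the resonance peak for balanced and for arbitrary loads. In a scalar loop, $\delta$ is a phase margin. Robustness is required only on a one-parameter family of grids, and (3) only on the actual grid.

## IV. A speed limit for MTDC control

For $D>0$, define
$$
\ell(D)=\min\Big\{\tfrac1n\|LX\|_*:\ X\in\mathbb R^{n\times n},\ p^TX=\mathbf 1^T,\ X_{ji}=0\text{ if }\tau_{ij}<D\Big\}. \tag{4}
$$
Column $i$ of $X$ is a voltage profile with average one, of which terminal $i$ cannot be told before time $D$. Thus $\ell(D)$ measures the line currents needed to sustain such profiles. It is finite and positive when $D\le\min_i\max_j\tau_{ij}$.

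**Theorem 1.** *Consider (2) with arbitrary capacitances, costs, weights and delays. Every $(M,M')$-robust controller with finite $\Lambda$ and $T$ satisfies*
$$
\Lambda\,\ell(D)\,(T+D)^\gamma\ \ge\ \frac{c}{MM'}\,D^{1+\gamma}
\qquad\text{for }0<D\le\min_i\max_j\tau_{ij}. \tag{5}
$$

**Remark 2.** The mechanism is as follows. Before time $D$, a terminal must act on its voltage with an admittance of order $D/\Lambda$. For the load to be shared by time $T$, this admittance must have fallen to order $\ell$. Robustness limits the slope of that fall to $\gamma$.

The following lemma makes the last step precise.

**Lemma 1.** *Let $H(s)$ be an operator on a finite-dimensional inner-product space, holomorphic in $s\in\mathbb C^+$, and put $P_q=qI+(1-q)H$. Suppose that for some $T_0>0$, all $s\in\mathbb C^+$, all $q\in(0,1]$ and all vectors $v$,*
$$
\|I-H(s)\|\le T_0|s|,\qquad \|H(s)v\|\le M\|P_q(s)v\|. \tag{6}
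$$
*Then, for $s\in\mathbb C^+$ with $|s|>1/(4T_0)$, $H(s)$ is invertible and*
$$
\|H(s)^{-1}\|\le10M\Big(\frac{16T_0|s|^2}{\operatorname{Re}s}\Big)^\gamma. \tag{7}
$$

*Proof.* We first pass to complex $q$. Let $q=q_0+\rho e^{\pm\mathrm i\delta}$, with $q_0>0$, $\rho\ge0$ and $|q|\le1$, and put $t=\operatorname{Re}q\in(0,1]$. Since $P_t=(t/q)P_q+(1-t/q)H$, the second inequality in (6) gives
$$(|q|\sin\delta-|\operatorname{Im}q|)\,\|Hv\|\le t\,\|P_qv\|.$$
Moreover,
$$|q|^2\sin^2\delta-(\operatorname{Im}q)^2=q_0(q_0+2\rho\cos\delta)\sin^2\delta\ge q_0t\sin^2\delta.$$
In particular, $|q|\sin\delta+|\operatorname{Im}q|\le2|q|\sin\delta$, and hence $\|Hv\|\le2M(|q|/q_0)\|P_qv\|$. Now use $qv=P_qv-(1-q)Hv$, $|q|\ge q_0$ and $|1-q|\le2$ to obtain
$$
\|P_q(s)^{-1}\|\le5M/q_0\qquad\text{for all }s\in\mathbb C^+. \tag{8}
$$

We next reach $q=0$ by the continuity method of Hartogs. Fix $s_0\in\mathbb C^+$ with $|s_0|>1/(4T_0)$, and put
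$$\zeta_0=\frac{\operatorname{Re}(1/s_0)}{16T_0}<\frac14,\qquad q_0=\frac{\zeta_0^\gamma}2.$$
On the half disc $Q=\{|\zeta|\le1,\ \operatorname{Re}\zeta\ge0\}$ and for $\theta\in[0,1]$, define
$$
\frac1{s(\zeta)}=\frac1{s_0}+8T_0(\zeta-\zeta_0),\qquad q_\theta(\zeta)=q_0-\frac\theta2\zeta^\gamma,\qquad F_\theta(\zeta)=P_{q_\theta(\zeta)}(s(\zeta)).
$$
Then $s(\zeta)\in\mathbb C^+$ and $|q_\theta|\le1$. The function $F_\theta(\zeta)$ is jointly continuous, and holomorphic in the interior of $Q$. The boundary of $Q$ has two parts.

- On the diameter, $-\zeta^\gamma$ is a nonnegative multiple of $e^{\pm\mathrm i\delta}$, because $\gamma\pi/2=\pi-\delta$. Hence (8) applies.
- On the arc, $|1/s(\zeta)|\ge8T_0-|1/s_0|\ge4T_0$. Hence $\|I-F_\theta\|=|1-q_\theta|\,\|I-H\|\le1/2$.

Thus $\|F_\theta^{-1}\|\le5M/q_0$ on the whole boundary, for every $\theta$.

Consider the set of $\theta$ for which $F_\theta$ is invertible throughout $Q$. It contains $0$ by (8), and it is open in $[0,1]$ by compactness. For $\theta$ in this set, the maximum principle gives $\|F_\theta^{-1}\|\le5M/q_0$ on $Q$. This bound is uniform, so the set is also closed, and therefore contains $1$. Since $F_1(\zeta_0)=H(s_0)$, (7) follows. ∎

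*Proof of Theorem 1.* Put $T_0=2T+D$, $H=H_1|_{\mathcal B}$ and $g=p^TZ_1$. Note that $H_1$ maps into $\mathcal B$. Taking Laplace transforms in (3), and splitting complex vectors into real and imaginary parts, shows that $g$ is holomorphic on $\mathbb C^+$ and
$$
|g(s)x|\le2\Lambda|s|\,\|x\|,\qquad \|I-H(s)\|\le T_0|s|. \tag{9}
$$
Multiplying the resolvent identity for $Z_1-Z_q$ by $L$ gives
$$
H_1=H_q\big(qI+(1-q)H_1\big)=\big(qI+(1-q)H_1\big)H_q. \tag{10}
$$
This holds for large $\operatorname{Re}s$, and hence on $\mathbb C^+$. By (9), the first equality in (10) and Definition 1, the hypotheses (6) hold. So $G=H^{-1}$ is holomorphic and satisfies (7) on $\operatorname{Re}s\ge1/D$. Letting $q\to0$ in the second equality gives $H_q\to GH_1$, so $\|GH_1\|\le M'$.

We now express $\hat Y=sC+Y$ in closed-loop terms, for large $\operatorname{Re}s$. Define
$$y=p-GH_1p,\qquad a=gy.$$
Then $\mathbf 1^Ty=1$, $\|y\|\le2M'/n$ and $H_1y=0$. The last identity means that $Z_1y=a\mathbf 1$, so $a\hat Y\mathbf 1=y$.

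Let $p^Tv=1$. The vector $V=Z_1GLv$ satisfies $LV=Lv$ and $p^TV=gGLv$, so $V=v-(1-gGLv)\mathbf 1$. It also satisfies $\hat YV=(G-I)Lv$. Therefore
$$a\hat Yv=(1-gGLv)\,y+a(G-I)Lv.$$
Applying this to the columns of a minimizer $X$ in (4) and taking the trace yields
$$
a\operatorname{tr}(\hat YX)=1-\Psi,\qquad \Psi=gGLXy-a\operatorname{tr}\big((G-I)LX\big). \tag{11}
$$

Only entries $Y_{ij}$ with $\tau_{ij}\ge D$ occur on the left of (11), and $a=O(|s|)$. Hence
$$
e^{sD}(1-\Psi(s))=O(|s|)\quad\text{in some right half plane.} \tag{12}
$$
On the other hand, $\Psi$ is holomorphic on $\operatorname{Re}s\ge1/D$. There, (7) and (9) give
$$
|\Psi(s)|\le4M'\Lambda\ell(D)|s|\,(2\|G\|+1)\le A|Ds|^5,\qquad A=cMM'\,\frac{\Lambda\ell(D)}D\Big(\frac{T_0}D\Big)^\gamma. \tag{13}
$$

By (13) and Cauchy's theorem, the integral
$$\frac1{2\pi\mathrm i}\int_{\operatorname{Re}z=\sigma}e^z\big(1-\Psi(z/D)\big)z^{-7}\,dz$$
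does not depend on $\sigma\ge1$. By (12) it tends to zero as $\sigma\to\infty$, so it vanishes. The constant $1$ contributes $1/6!$ to this integral. Taking $\sigma=1$, we conclude that
$$\frac1{720}\le\frac{eA}{2\pi}\int_{-\infty}^\infty\frac{d\omega}{1+\omega^2}=\frac{eA}2.$$
Since $T_0\le2(T+D)$, this proves (5). ∎

## V. Distributed MTDC control

Theorem 1 leaves open whether the exponent $\gamma$ can be attained. In this section we show that it can. The weights in Objective 1 may be chosen freely in [1], and we take $p_i=C_i/C_\Sigma$, where $C_\Sigma=\sum_iC_i$. Put
$$\bar C=C_\Sigma/n,\qquad \Delta=\max_{i,j}\tau_{ij},\qquad \chi=n\|k-p\|.$$
Let $\lambda$ be the smallest positive eigenvalue of $\bar CLC^{-1}$. For identical terminals, $\chi=0$ and $\lambda=\lambda_2(L)$.

Choose $M\ge1$, a target $0<\Lambda_0\le1200\Delta^2/\bar C$, and a design value $\lambda_0>0$. Define
$$
\beta=\frac1{24\Delta},\qquad \nu=\frac{50\Delta}{\Lambda_0\bar C},\qquad \alpha=\beta\min\Big\{1,\Big(\frac{\lambda_0}{17\nu\bar C}\Big)^{1/\gamma}\Big\},
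$$
so that $\alpha\le\beta\le\nu$. We use a lead filter of the type in [13]. If $\alpha=\beta$, let $\Phi=1$. Otherwise put
$$S=\lceil\log^2(\beta/\alpha)\rceil,\qquad \eta=\frac{\log(\beta/\alpha)}S,\qquad \vartheta=\frac{\gamma-1}{1+2\eta/\pi},$$
$$\Phi(s)=\prod_{j=0}^{S-1}\frac{s+\alpha_j}{s+\beta_j},\qquad \alpha_j=\alpha e^{j\eta},\quad \beta_j=\alpha_je^{\vartheta\eta}.$$
With $\psi=1-s\Phi/(s+\beta)$, $z=e^{-s\Delta}$ and $V_a=p^TV$, the controller is
$$
\begin{aligned}
u_i&=-C_i\nu V_i+C_i(s+\nu)\psi\,(V_i-zV_a)+k_iC_\Sigma\,\xi_i,\\
\xi_i&=\frac{\beta z}{s+\beta}\Big(\sum_jk_j\xi_j-(s+\nu)V_a\Big).
\end{aligned} \tag{14}
$$
The first line is a droop controller that gradually stops opposing deviations from the average voltage. The second line supplies integral action and divides it according to cost. Both averages are used with delay $\Delta$, so every terminal can form them from buffered messages, and no leader is needed. The rational filters are proper and stable, and are realized minimally.

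**Theorem 2.** *On every connected resistive grid, the closed loop (2), (14) is exponentially stable and meets Objectives 1 and 2. The controller is $(M,(1+2\chi)M)$-robust, and $\Lambda\le\Lambda_0$. If $\lambda\ge\lambda_0$, then also*
$$
T\le c\,(1+\chi)M^2\,\Delta\Big[1+\Big(\frac\Delta{\Lambda_0\lambda_0}\Big)^{1/\gamma}\Big]. \tag{15}
$$

**Remark 3.** Take $\lambda_0=\lambda$. The ratios $\Delta/D$ and $\ell(D)/\lambda$ are unchanged when all delays (with $D$) or all resistances are rescaled. Hence, for these weights and the stated range of $\Lambda_0$, the exponents in (5) are sharp on every fixed network.

*Proof of Theorem 2.* We treat in turn the filter, the average voltage, the line currents and the sharing time.

*The filter.* The estimates below are immediate if $\Phi=1$. Otherwise, for $\omega>0$,
$$\arg\Phi(\mathrm i\omega)=\sum_j\int_{\log\alpha_j}^{\log\alpha_j+\vartheta\eta}\frac{dx}{2\cosh(x-\log\omega)}.$$
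On $\mathbb R$, the integrand has integral $\pi/2$ and total variation $1$. Comparing each term with the integral over its full cell of length $\eta$ gives
$$0\le\arg\Phi(\mathrm i\omega)\le\vartheta(\pi/2+\eta)=(\gamma-1)\pi/2.$$
Define
$$w=(s+\nu)(1-\psi)=\frac{s(s+\nu)}{s+\beta}\,\Phi.$$
Since $\beta\le\nu$, we have $|\arg w|\le\gamma\pi/2=\pi-\delta$ on the imaginary axis away from the origin. The same bound holds on $\mathbb C^+$, where $\arg w$ is bounded and harmonic. Consequently,
$$
|w+\mu|\ge\max(|w|,\mu)/M\qquad\text{for }\operatorname{Re}s\ge0,\ \mu>0. \tag{16}
$$

The zeros and poles of $\Phi$ interlace, so $1-\Phi=\sum_jr_j\beta_j/(s+\beta_j)$ with $r_j\ge0$ and $\sum_jr_j=1-\Phi(0)\le1$. Thus $\|\Phi\|_1\le2$ and $\|s(1-\Phi)\|_1\le2\beta$. Since $s\psi=s(1-\Phi)+\beta\Phi s/(s+\beta)$, we get $\|s\psi\|_1\le6\beta$.

Put $\varepsilon=\psi(1-z)$ and $N=1-\beta z/(s+\beta)$. Using $\|(1-z)/s\|_1=\Delta$, we obtain
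$$
\|\varepsilon\|_1\le\tfrac14,\qquad \|N\|_1\le2,\qquad \|N/s\|_1\le25\Delta,\qquad \|(1-N\varepsilon)^{-1}\|_1\le2. \tag{17}
$$

*The average voltage.* In (14), all $\xi_i$ equal a common $\xi$, with $N\xi=-(1-N)(s+\nu)V_a$. Summing the rows of (2) gives
$$C_\Sigma(s+\nu)(1-\varepsilon)V_a=\mathbf 1^Td+C_\Sigma\xi.$$
Therefore
$$
V_a=\frac{N\,\mathbf 1^Td}{C_\Sigma(s+\nu)(1-N\varepsilon)},\qquad C_\Sigma\xi=(\Omega-1)\mathbf 1^Td,\qquad \Omega=\frac{N(1-\varepsilon)}{1-N\varepsilon}. \tag{18}
$$
By (17), $\Lambda\le50\Delta/(\bar C\nu)=\Lambda_0$ and $\|\Omega/s\|_1\le63\Delta$. Also $\Omega-1=(N-1)/(1-N\varepsilon)$, so $\|\Omega-1\|_1\le2$.

*The line currents.* Let $V_\perp=V-V_a\mathbf 1$, so that $CV_\perp\in\mathcal B$. Subtracting $p$ times the summed equation from (2) gives
$$
(wI+LC^{-1})\,CV_\perp=d-p\mathbf 1^Td+(k-p)(\Omega-1)\mathbf 1^Td. \tag{19}
$$
The vector $J$ is obtained by applying $\Gamma=LC^{-1}(wI+LC^{-1})^{-1}$ to the right side. On $\mathcal B$, the operator $LC^{-1}$ is self-adjoint with eigenvalues $\mu\ge\lambda/\bar C>0$. Hence $\|\Gamma\|\le M$ by (16). The right side of (19) equals $d$ for balanced $d$, and always has norm at most $(1+2\chi)\|d\|$. Since $L$ was arbitrary, the robustness claim follows.

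The closed loop is a retarded linear delay equation. It is exponentially stable if, for $d=0$, it has no nonzero solution proportional to $e^{st}$ with $\operatorname{Re}s\ge0$ [14]. For such a solution, (18) gives $V_a=\xi=0$. Then (16) and (19) give $V=0$, and the states of the stable filters vanish as well. Stability follows. The two objectives hold because $N(0)=\Omega(0)=w(0)=0$.

*The sharing time.* Assume $\lambda\ge\lambda_0$. The eigenvalues of $(I-\Gamma)/s$ are the stable, strictly proper rational functions
$$e_\mu=\frac{w}{s(w+\mu)}.$$
We have $\Phi'/\Phi=\sum_j\int_{\alpha_j}^{\beta_j}(s+x)^{-2}dx$, so $|sw'/w|\le3+\pi/2<5$ on the imaginary axis. Since $e_\mu'/e_\mu=(w'/w)\mu/(w+\mu)-1/s$, (16) gives
$$
|e_\mu(\mathrm i\omega)|\le M/|\omega|,\qquad |e_\mu'(\mathrm i\omega)|\le6M^2/\omega^2. \tag{20}
$$

On the disc $|s|\le\alpha/2$ we have $|\Phi'/\Phi|\le2/\alpha$, and hence $|\Phi|\le e\,\Phi(0)$. The inequalities $\gamma-1-\vartheta\le2\eta/\pi$ and $\eta\log(\beta/\alpha)\le1$ give $\Phi(0)=(\alpha/\beta)^\vartheta\le2(\alpha/\beta)^{\gamma-1}$. Thus, on this disc,
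$$|w/s|\le17\nu(\alpha/\beta)^\gamma/\alpha\le\mu/\alpha.$$
It follows that $|e_\mu|\le2/\alpha$ there, and Cauchy's estimate gives $|e_\mu'|\le8/\alpha^2$ for $|s|\le\alpha/4$.

By these bounds, (20) and Parseval's identity, the impulse response of $e_\mu$ satisfies
$$\int_0^\infty(1+\alpha^2t^2)\,e_\mu(t)^2\,dt\le cM^4/\alpha.$$
Expand $x\in\mathcal B$ in orthogonal eigenvectors and apply the Cauchy–Schwarz inequality in time. The signal with transform $(I-\Gamma)x/s$ then has integrated norm at most $cM^2\|x\|/\alpha$.

Finally, for a step $d$, (19) shows that $J-J^*$ has transform
$$\frac{\Gamma-I}s\Big[J^*+(k-p)\,\Omega\,\mathbf 1^Td\Big]+(k-p)\,\frac\Omega s\,\mathbf 1^Td.$$
Here $\|J^*\|\le(1+\chi)\|d\|$, $\|\Omega\|_1\le3$ and $\|\Omega/s\|_1\le c/\alpha$. Hence $T\le c(1+\chi)M^2/\alpha$, which is (15). ∎

## VI. Examples

In this section the terminals are identical, with $p=k=\mathbf 1/n$. Messages travel along the lines with delay $\tau$ per line.

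**Corollary 1.** *Let $h$ be a positive integer, and suppose that the grid contains two groups of at least $n/4$ terminals each, at graph distance at least $4h$. Then every $(M,M)$-robust controller with finite $\Lambda$ and $T$ satisfies*
$$
T+h\tau\ge c\,h\tau\Big(\frac{\tau h^3}{M^2\Lambda\,\lambda_{\max}(L)}\Big)^{1/\gamma}. \tag{21}
$$
*In particular, consider the lattice $\{1,\dots,m\}^r$ with line resistance $R$. Fix $r,R,\tau,M,\Lambda_0$ and the capacitance. As $m\to\infty$, the infimum of $T$ over all $(M,M)$-robust controllers with $\Lambda\le\Lambda_0$ is $\Theta(m^{1+3/\gamma})$.*

*Proof.* Each terminal $i$ is at distance at least $2h$ from one of the two groups. Let column $i$ of $X_0$ be the indicator of such a group, scaled to have average one. Then $X_0$ is a sum of two matrices of rank at most one, and $\|X_0\|_*\le2\sqrt2\,n$.

With $\mathcal T_h$ the Chebyshev polynomial of degree $h$, put
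$$\phi(x)=\lambda_{\max}\,\frac{1-\mathcal T_h(1-2x/\lambda_{\max})}{2h^2x}.$$
This is a polynomial of degree $h-1$, with $\phi(0)=1$ and $|x\phi(x)|\le\lambda_{\max}/h^2$ on $[0,\lambda_{\max}]$. Hence $X=\phi(L)X_0$ is feasible in (4) for $D=h\tau$, and $\ell(h\tau)\le3\lambda_{\max}/h^2$. Theorem 1 gives (21).

On the lattice, take two opposite slabs of width $\lceil m/4\rceil$, let $h=\lfloor m/10\rfloor$, and use $\lambda_{\max}\le4r/R$. This gives the lower bound. The upper bound follows from Theorem 2 with $\chi=0$, $\Delta=r(m-1)\tau$ and $\lambda_0=\lambda_2(L)=(4/R)\sin^2(\pi/2m)$. The restriction on $\Lambda_0$ holds for large $m$. ∎

For a chain of $n$ terminals, the corollary gives the following growth rates.

| Resonance peak $M$ | Phase margin $\delta$ | Optimal sharing time |
|---|---|---|
| $1$ | $90^\circ$ | $\Theta(n^4)$ |
| $\sqrt2$ | $45^\circ$ | $\Theta(n^3)$ |
| $2$ | $30^\circ$ | $\Theta(n^{14/5})$ |

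For comparison, take the controller of [1] without delays, with communication Laplacian $L$, uniform gains $K^P,K^V$, and consensus gains $g_1,g_2$. On an eigenvector of $L$ with eigenvalue $\mu$, it acts as
$$Y_\mu(s)=K^P\frac{s(s+g_2\mu+K^V)}{(s+g_1\mu)(s+g_2\mu)}.$$
Evaluating the error transforms at $s=0$ gives $\Lambda\ge1/(K^PK^V)$ and $T\ge Y_{\lambda_2}'(0)/\lambda_2$. Therefore
$$T\ge\frac1{\Lambda g_1g_2\lambda_2^3}.$$
On the chain, with $\Lambda$, $g_1$ and $g_2$ bounded, this is at least of order $n^6$ for every choice of $K^P$ and $K^V$.

## VII. Discussion and Conclusions

For robust linear voltage-feedback controllers, delayed communication moves the conflict between voltage regulation and current sharing from the steady state into the transient. We have bounded this conflict on every resistive network and determined its exact order on chains and lattices of identical terminals. On a chain, accepting a larger fixed resonance peak lowers the exponent from $4$ towards $5/2$, and no further.

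The constants have not been optimized, so the results describe scaling rather than numerical limits for small grids. The controller (14) uses the capacitances, the normalized costs and the delay bound, and its droop gain grows like $\Delta/\Lambda_0$. It needs a lower bound on the grid connectivity for its speed, but not for its stability.

Theorem 1 does not cover nonlinear or time-varying controllers, measurements of loads or line currents, or designs that rely on a known lower bound on the resistances. A design that is faster in order, with the same voltage error and resonance peak, must use at least one of these. The optimal sharing time for a finite range of resistances remains open.
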